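# Transfer Time of Command Governors for Lightly Damped Systems: Larger Invariant Sets and More Commands Can Be Slower

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long a command governor built from constant-command invariant sets takes to deliver the desired command. We prove that enlarging the sets or adding commands can slow the governor by an unbounded factor as the damping $\zeta$ tends to zero. The rates concern linear structures with $m$ modes and a collocated output, moved from rest to a fixed set-point beyond half of the output limit. For badly approximable frequencies, the maximal positive invariant sets need $\Theta(\zeta^{-m/(m+2)})$ steps when all commands are available, but $O(1)$ steps with three suitable commands. For one such mode, the largest energy ellipsoids with a fine grid of spacing $1/N\ge\zeta$ through the half-way command need $N^{1/6}\zeta^{-1/3}$ steps, up to a factor $O(\sqrt{\log N})$. With all commands and $m\ge3$, these ellipsoids need $\Theta(1/\zeta)$ steps for most frequencies. Conversely, sufficiently small Lyapunov level sets with fine enough commands give a time bound independent of the damping. We prove this for smooth nonlinear systems under nondegeneracy and stabilizability assumptions, and we find the exact size threshold for nonresonant structures.

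## 1 Introduction

Cranes, positioning stages and flexible spacecraft must often move close to a limit without crossing it. A command governor (CG) enforces such a limit by modifying the command sent to an existing control loop [2]. Kashani and Danielson [1] construct a CG from data. They fix a finite library of constant commands and learn a positive invariant (PI) set for each. Online, they apply the command nearest to the desired one among those whose set contains the state. Their synthesis rewards large sets, and their first example is an underdamped oscillator with a fine command grid.

Every additional command requires experiments, and larger sets require richer bases. It is therefore natural to ask how much speed these investments buy. We show that, for lightly damped systems, they can reduce it. The CG spends its safety margin as early as it can. With large sets and many commands it spends all of it at once, and must then wait for dissipation to restore it.

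The table summarizes the results for a collocated linear structure with $m$ modes, small damping $\zeta$ and output limit $1$. The structure starts at rest, and the desired command $r_d\in(\frac12,1)$ is fixed. The sets $\mathcal E_1$ are the largest admissible energy ellipsoids, and $\mathcal E_\eta$ are the same ellipsoids scaled by $\eta$. The threshold $\eta_*$ is explicit.

| PI sets | Commands | Steps until $r_d$ is applied |
|---|---|---|
| $\mathcal E_\eta$, $\eta<\eta_*$ | any fine enough library | $O(1)$ |
| $\mathcal E_1$ or maximal | $\{0,r_d/2,r_d\}$ | $O(1)$ |
| maximal | all | $\Theta(\zeta^{-m/(m+2)})$ |
| $\mathcal E_1$, $m=1$ | fine grid through $\frac12$, spacing $1/N\ge\zeta$ | $N^{1/6}\zeta^{-1/3}$, up to $O(\sqrt{\log N})$ |
| $\mathcal E_1$, $m\ge3$ | all | $\Theta(\zeta^{-1})$ |

The first four rows hold for badly approximable frequencies, and for almost all frequencies up to powers of $\log(1/\zeta)$. The last row holds outside a $\zeta$-dependent set of frequencies of arbitrarily small measure. All sets are exact, so the slowdown is not caused by learning errors.

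Governors based on maximal PI sets [3,4] and on Lyapunov level sets [7] are well established. Finite-time convergence is classical [4,5,6]. The usual proof lets the state settle before the command advances, which gives $O(1/\zeta)$ steps here. The closest idea to our positive result is due to Nonhoff, Köhler and Müller [8], who guarantee progress by using a contractive subset of the maximal set. Their contraction factor is limited by the decay rate of the inner loop, whereas our bound survives at zero damping. Oscillatory loops are handled in [9] by switching to a second controller. We know of no earlier matching upper and lower bounds in terms of the damping or the library size.

The three-command maneuver is Smith's posicast input [10], the simplest input shaper [11]. The proof of Theorem 1 resembles the argument of Jurdjevic and Quinn [12], and Theorem 5 uses an elementary form of parameter exclusion [13].

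### Notations and definitions

The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\|z\|_P^2=z^\top Pz$. For a vector of angles $\alpha$, the largest distance of an entry from $2\pi\mathbb Z$ is $|\alpha|_\circ$. A set $\mathcal O(r)$ is PI for the constant command $r$ if $f(x,r)\in\mathcal O(r)$ for all $x\in\mathcal O(r)$. The maximal PI set $\mathcal O_\infty(r)$ is the largest such subset of the constraint set $\mathcal X$.

## 2 Command governor transfer problem

We consider the system
$$x^+=f(x,r),\qquad x\in\mathcal X,\quad r\in[0,1],\tag{1}$$
and a desired command $r_d=1-\varepsilon$, where $0<\varepsilon<1$. Our positive result applies to the following families of systems.

**Assumption 1** (Nonlinear family). The maps $f(x,r)$, $x_\infty(r)$ and $V(x;r)$ depend on a parameter in a compact set. They are $C^3$ in $(x,r)$, and they and these derivatives are jointly continuous in $(x,r)$ and the parameter. For some $c_0>0$, the following hold for all parameters and all $r\in[0,1]$.

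(a) The point $x_\infty(r)$ is an equilibrium, and $\mathcal X$ contains the ball of radius $c_0(1-r)$ around it.

(b) $V(x_\infty(r);r)=0$. If $\|x-x_\infty(r)\|\le c_0$, then $V(x;r)\ge c_0\|x-x_\infty(r)\|^2$ and $V(f(x,r);r)\le V(x;r)$.

(c) The linearization $(A,B)$ at $x_\infty(r)$ is stabilizable, $B\ne0$, and $1$ is not an eigenvalue of $A$.

Assumption 1(b) does not require strict decrease, so the parameter may be a damping that ranges down to zero. For small $\eta>0$, the sets
$$\mathcal E_\eta(r)=\{x:\ \|x-x_\infty(r)\|\le c_0,\ \ V(x;r)\le\eta^2(1-r)^2\}\tag{2}$$
are PI and lie in $\mathcal X$.

### 2.1 Command governors

A *library* is a closed set $\bar{\mathcal R}\subseteq[0,r_d]$ containing $0$ and $r_d$. Its *mesh* is the length of its longest gap. It is *$\kappa$-fine* if every gap $(r,r')$ satisfies $r'-r\le\kappa(1-r)$. The *full* library is $[0,r_d]$.

Given PI sets $\mathcal O(r)\subseteq\mathcal X$ with closed graph, the CG of [1] is
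$$r_t=\max\{r\in\bar{\mathcal R}:\ x_t\in\mathcal O(r)\}.\tag{3}$$
An initial state is *admissible* if it lies in one of these sets. By invariance, $r_t$ is then defined for all $t$ and is nondecreasing. We write $\Delta_0=r_0$ and $\Delta_t=r_t-r_{t-1}$. Our objective is to estimate the *transfer time*
$$T=\inf\{t:\ r_t=r_d\}.$$

### 2.2 Lightly damped structures

Our sharp bounds concern the system
$$x^+=re+A(x-re),\qquad y=e^\top x,\qquad \mathcal X=\{x\in\mathbb R^{2m}:|y|\le1\}.\tag{4}$$

**Assumption 2** (Structure). Let $U$ be block diagonal, with planar rotations through the angles $\theta=(\theta_1,\dots,\theta_m)$ as blocks.

(a) $e=(e_1,\dots,e_m)$ is a unit vector with $e_i\in\mathbb R^2$ and $\eta_*:=\min_i\|e_i\|>0$.

(b) $\|A\|\le1-\zeta$ and $\|A-U\|\le L\zeta$, where $\zeta>0$.

This describes a sampled structure in energy coordinates, whose constrained displacement is measured where the force acts (Section 4.1). With $V=\|x-re\|^2$ and $c_0=1$, the sets (2) are $\{x:\|x-re\|\le\eta(1-r)\}$. They are PI, and they lie in $\mathcal X$ exactly when $\eta\le1$.

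Put $d_t=1-r_t$, $z_t=x_t-r_te$ and $g_t=1-y_t$. We define the *slack*
$$\sigma_t=d_t^2-\|z_t\|^2=2d_tg_t-\|x_t-e\|^2.\tag{5}$$
The second expression is affine in the command, which gives the balance
$$\sigma_t=\sigma_{t-1}+D_{t-1}-2\Delta_tg_t,\qquad D_t=\|z_t\|^2-\|Az_t\|^2.\tag{6}$$
Here $\zeta\|z_t\|^2\le D_t\le2L\zeta\|z_t\|^2$. Thus only dissipation creates slack, and raising the command is cheap only when the output is near its limit. The following lemma records the classical settling bound.

**Lemma 1.** *Let Assumption 2 hold, let $\mathcal O=\mathcal E_\eta$ with $0<\eta\le1$, and let the mesh be at most $\eta\varepsilon/2$. From any admissible state, $\|z_t\|\ge\eta\varepsilon/2$ for $t<T$, and $T\le4/(\eta\varepsilon\zeta)$.*

**Proof.** If $t<T$ and $\|z_t\|<\eta\varepsilon/2$, then some larger library command $r$ satisfies $\|x_t-re\|\le\eta\varepsilon\le\eta(1-r)$. This contradicts (3). Summing $\|z_{t+1}\|\le(1-\zeta)\|z_t\|+\Delta_{t+1}$ gives $\zeta\sum_t\|z_t\|\le2$, which bounds $T$. ∎

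## 3 Transfer time of the command governor

We first show that small sets remove the dependence on the damping. We then turn to the maximal sets and the largest ellipsoids.

### 3.1 Small PI sets

The following lemma turns a condition on single orbits into a uniform estimate.

**Lemma 2.** *Let $\mathcal K$ be a compact set of triples $(A,P,e)$ with $P\succ0$ and $A^\top PA\preceq P$, and let $\eta\ge0$. Suppose that, for every triple and every $z$ with $\|z\|_P=1$, some $j\ge1$ satisfies $\|A^jz\|_P<1$ or $e^\top PA^jz>\eta$. Then there are $k\in\mathbb N$ and $\gamma>0$ such that, for every triple and every $\|z\|_P\le1$,*
$$\min_{1\le j\le k}\|A^jz-e/k\|_P\le1-\eta/k-\gamma.\tag{7}$$

**Proof.** The functions $\psi_j(b)=\|A^jz-be\|_P+\eta b$ are convex, and $\psi_j(0)\le1$. Let $W_k$ be the set of $(A,P,e,z)$ with $\psi_j(1/k)<1$ for some $1\le j\le k$. These sets are relatively open, and they increase with $k$ by convexity. They cover the compact domain, since some $j$ has $\psi_j(0)<1$ or $\psi_j'(0)<0$. Hence one $W_k$ is the whole domain, and continuity gives $\gamma$. ∎

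The following theorem shows that the unmodified CG (3) is fast when its sets are small.

**Theorem 1.** *Let Assumption 1 hold and let $\mathcal O=\mathcal E_\eta$. For every sufficiently small $\eta>0$ there are $\kappa,C>0$ such that*
$$T\le C\big(1+\log(1/\varepsilon)\big)\tag{8}$$
*for every system in the family, every $\varepsilon$, every $\kappa$-fine library and every admissible initial state.*

**Proof.** Let $P=\frac12\partial_x^2V$ at the equilibrium, and let $e=x_\infty'(r)=(I-A)^{-1}B\ne0$. Assumption 1(b) gives $P\succeq c_0I$ and $A^\top PA\preceq P$.

First, we verify the hypothesis of Lemma 2 with $0$ in place of $\eta$. Suppose $\|A^jz\|_P=1$ for all $j\ge0$. A contraction splits orthogonally into an isometry and a part whose powers tend to zero. Thus $z=\sum z_\lambda$ is a sum of eigenvectors with distinct eigenvalues satisfying $|\lambda|=1$ and $\lambda\ne1$. Each $z_\lambda$ lies in the kernel of $P-A^\top PA$, so $A^\top Pz_\lambda=\bar\lambda Pz_\lambda$. The Hautus test gives
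$$0\ne B^\top Pz_\lambda=(1-\bar\lambda)e^\top Pz_\lambda.$$
Hence $e^\top PA^jz$ is a bounded sequence with mean zero and positive mean square. It is therefore positive for some $j\ge1$. Let $k,\gamma$ be given by Lemma 2.

Next, fix $t$ and put $r=r_t$, $\rho=\eta(1-r)$ and $\kappa=\mu\eta$, where $0<\mu\le1/(2k)$. We claim that, for small $\mu$ and $\eta$,
$$r_{t+k}\ge\min\{r_d,\ r+\mu\rho\}.\tag{9}$$
Suppose not. When $x-x_\infty(r)$ and $r'-r$ are $O(\rho)$, Taylor's theorem gives, uniformly over the family,
$$\sqrt{V(x;r')}=\|x-x_\infty(r)-(r'-r)e\|_P+O(\rho^2).$$
The commands $r_t,\dots,r_{t+k}$ are within $\mu\rho$ of $r$. So, for some $z$ with $\|z\|_P\le1$,
$$x_{t+j}-x_\infty(r)=\rho A^jz+O(\mu\rho+\rho^2),\qquad 0\le j\le k.$$
Take the minimizing $j$ in (7), and put $r'=r+\rho/k$. For small $\mu$ and $\eta$,
$$\sqrt{V(x_{t+j};r')}\le\rho\big(1-\gamma+O(\mu+\eta)\big)\le\rho(1-\eta/k)=\eta(1-r').$$

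The function $u\mapsto V(x_{t+j};u)-\eta^2(1-u)^2$ has second derivative $2\|e\|_P^2+O(\eta)>0$ on $[r,r']$. It is nonpositive at $r_{t+j}$ and at $r'$, so $x_{t+j}\in\mathcal E_\eta(u)$ for all $u$ between them. The library contains a command in $(r_{t+j},r_{t+j}+\mu\rho]$, and this interval ends before $r'$. This contradicts (3).

By (9), $1-r_t$ contracts by the factor $1-\kappa$ every $k$ steps until time $T$. This proves (8). ∎

From time $T$ on, the state stays within $O(\varepsilon)$ of $x_\infty(r_d)$. The CG therefore removes vibration even from an undamped system. The following theorem determines how small the ellipsoids of a structure must be.

**Theorem 2.** *Let Assumption 2 hold and let $\mathcal O=\mathcal E_\eta$.*

*(i) Let $0<\eta<\eta_*$, and let $\theta_1,\dots,\theta_m,2\pi$ be rationally independent. There are $\kappa,\zeta_0,C>0$, depending only on $\theta,e,L,\eta$, such that (8) holds for all $\zeta\le\zeta_0$, all $\kappa$-fine libraries and all admissible initial states.*

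*(ii) Let $\eta_*<\eta\le1$. There is an admissible initial state such that $T\ge(\eta-\eta_*)r_d/(L\zeta)$ for every library.*

**Proof.** (i) For a unit vector $z$ with blocks $z^{(i)}$, Kronecker's theorem gives
$$\sup_{j\ge1}e^\top U^jz=\sum_i\|e_i\|\,\|z^{(i)}\|\ge\eta_*>\eta.$$
So Lemma 2 applies to the single triple $(U,I,e)$ with this $\eta$. We repeat the proof of (9). Now $x_{t+j}-re=\rho U^jz+O((\mu+\zeta)\rho)$. For small $\mu$ and $\zeta$, (7) gives
$$\|x_{t+j}-r'e\|\le\rho(1-\eta/k)=\eta(1-r').$$
The function $u\mapsto\|x_{t+j}-ue\|-\eta(1-u)$ is convex, so the same contradiction follows.

(ii) Choose a block with $\|e_i\|=\eta_*$. Let $x_0\in\mathcal E_\eta(0)$ have norm $\eta$ and be supported in that block. We have $z_{t+1}=Uz_t+(A-U)z_t-\Delta_{t+1}e$ and $\|z_t\|\le1$. Hence this block of $z_t$ has norm at least $\eta-\eta_*r_t-L\zeta t$. At time $T$ its norm is at most $\eta(1-r_d)$, which gives the bound. ∎

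Part (ii) uses an initial state that the smaller sets would not accept. The remaining results compare governors from the same state. From here on, $x_0=0$ and $\varepsilon\in(0,\frac12)$ is fixed.

### 3.2 Maximal PI sets

By (6), progress depends on how soon the output comes close to its limit. We control this with a nonresonance condition.

**Assumption 3** (Frequencies). For some $\nu\in(0,1]$, we have $|k\theta|_\circ\ge\nu k^{-1/m}$ for all integers $1\le k\le1/\zeta$.

In the rest of Section 3, $a\lesssim b$ and $a=O(b)$ mean $|a|\le C\nu^{-C}b$, where $C$ depends only on $m,e,L,\varepsilon$. We write $a\asymp b$ for $a\lesssim b\lesssim a$. "Small $\zeta$" means $\zeta\le\nu^C/C$.

For badly approximable $\theta/2\pi$, the constant $\nu$ is independent of $\zeta$. For almost every $\theta$, the Borel–Cantelli lemma allows $\nu=c(\theta)\log^{-2}(1+1/\zeta)$. The bounds below then hold up to powers of $\log(1/\zeta)$.

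**Lemma 3.** *Let Assumption 3 hold, and let $1\le k\le1/(2\zeta)$ be an integer.*

*(i) $|k\theta+\pi\mathbf 1|_\circ\ge\frac\nu4k^{-1/m}$.*

*(ii) For every $\alpha\in\mathbb R^m$, any $k$ consecutive integers include a $j$ with $|j\theta-\alpha|_\circ\lesssim k^{-1/m}$.*

**Proof.** Part (i) follows from $|2k\theta|_\circ\le2|k\theta+\pi\mathbf 1|_\circ$.

For (ii), we use the transference theorem [14, Ch. V, Thm. VI] in the following form. Let $X\ge1$ and $0<\delta\le1$, and suppose $|j\theta|_\circ\ge\delta$ for $0<|j|<X$. Then every $\alpha$ admits an integer $|j|\le HX$ with $|j\theta-\alpha|_\circ\le H\delta$, where $H=1+(2\pi/\delta)^m/X$.

Take $H=1+(2\pi/\nu)^m$, $X=k/(4H)$ and $\delta=\nu X^{-1/m}$, and translate to the middle of the given integers. If $X<1$, then $k\lesssim1$ and the claim is trivial. ∎

The following theorem gives a lower bound for all PI sets containing the largest ellipsoids, whatever basis represents them. It also determines the transfer time of the classical governor.

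**Theorem 3.** *Let Assumptions 2 and 3 hold, with $x_0=0$, $r_d>\frac12$ and small $\zeta$.*

*(i) Suppose $\mathcal E_1(r)\subseteq\mathcal O(r)$ for every command. Suppose the library meets $[\frac12-h,\frac12]$ for some $h\in[0,1]$, as it does when its mesh is $h$. Then*
$$T\gtrsim\min\{h^{-m/2},\ \zeta^{-m/(m+2)}\}.$$

*(ii) With $\mathcal O=\mathcal O_\infty$ and the full library, $T\asymp\zeta^{-m/(m+2)}$.*

**Proof.** The step response $s_k=1-e^\top A^ke$ has $s_0=0$ and $0<s_k\le2$ for $k\ge1$. By linearity,
$$y_k=\sum_{j\le k}\Delta_js_{k-j}\le1.\tag{10}$$
Put $u_k=e+U^ke$, so that $\|u_k\|\asymp|k\theta+\pi\mathbf 1|_\circ$. Since $\|A^k-U^k\|\le L\zeta k$, for $0\le j\le k$ we have
$$s_k=2-\tfrac12\|u_k\|^2+O(\zeta k),\qquad s_{k-j}=\tfrac12\|u_k-u_j\|^2+O(\zeta k).\tag{11}$$

Let $1\le K\le\zeta^{-m/(m+2)}$ be an integer and put $\delta=K^{-2/m}$, so that $\zeta K\le\delta$. Lemma 3(ii) gives $k\in(K,2K]$ with
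$$\|u_k\|^2\lesssim\delta,\qquad 2-s_k\lesssim\delta.\tag{12}$$
Taking the largest such $K$ and using $r_0s_k\le1$, we obtain
$$r_0\le\tfrac12+O(\zeta^{2/(m+2)}).\tag{13}$$
In particular, $r_d-r_0\gtrsim1$ and $T\ge1$.

(i) Let $K$ be the integer part of the stated minimum, so that $h\le\delta$, and take $k$ as in (12). The origin lies in $\mathcal E_1(r)$ for $r\le\frac12$. Hence $r_0\ge\frac12-h$. We may assume $T\le K$, and then (10) gives
$$\sum_{j=1}^T\Delta_js_{k-j}\le1-r_0s_k\lesssim\delta.$$
These increments sum to $r_d-r_0\gtrsim1$, so $s_{k-j}\lesssim\delta$ for some $1\le j\le T$. By (11) and (12), $\|u_j\|^2\lesssim K^{-2/m}$. Lemma 3(i) now gives $T\ge j\gtrsim K$.

(ii) The lower bound is (i) with $h=0$. For the upper bound, let $t<T$. If $r_t$ were held, the future outputs would be $\hat y_k=\sum_{j\le t}\Delta_js_{k-j}$ for $k>t$. They lie in $[0,1]$ and converge to $r_t<1$. If none equaled $1$, the command could be raised slightly. Thus $\hat y_k=1$ for some $k>t$.

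This has two consequences. First, $d_t=e^\top A^{k-t}z_t\le\|z_t\|$, so $\sigma_t\le0$ and $D_t\ge\zeta\varepsilon^2$. Second, (10) forces $\Delta_{t+1}s_{k-t-1}=0$. So either $\Delta_{t+1}=0$, or $k=t+1$ and $g_{t+1}=0$. In both cases the last term of (6) vanishes. For every $t<T$, we conclude that
$$0\ge\sigma_t\ge\sigma_0+t\zeta\varepsilon^2=1-2r_0+t\zeta\varepsilon^2.$$
By (13), $t\lesssim\zeta^{-m/(m+2)}$. ∎

The following corollary shows that one extra command can cause an unbounded slowdown.

**Corollary 1.** *Under the assumptions of Theorem 3, let $\mathcal E_1(r)\subseteq\mathcal O(r)$ for every command. The library $\{0,r_d/2,r_d\}$ gives $T\lesssim1$. Adding the command $\frac12$ gives $T\gtrsim\zeta^{-m/(m+2)}$, where $T$ may be infinite.*

**Proof.** With three commands, $r_0=r_d/2$ by (13). Until the next switch, $x_t-r_de=-\frac{r_d}2(e+A^te)$. Its norm is at most $\|u_t\|+L\zeta t$, which by Lemma 3(ii) is at most $\varepsilon$ for some $t\lesssim1$. At that time $x_t\in\mathcal E_1(r_d)$. The second claim is Theorem 3(i) with $h=0$. ∎

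### 3.3 Number of commands

For one mode, $\eta_*=1$, so the largest ellipsoids lie exactly on the threshold of Theorem 2. The following theorem gives the dependence of their transfer time on the command grid.

**Theorem 4.** *Let Assumptions 2 and 3 hold with $m=1$, $x_0=0$, $r_d>\frac12$ and small $\zeta$, and let $\mathcal O=\mathcal E_1$. Let the library be a uniform grid of spacing $h\le\varepsilon/4$ containing $\frac12$, or the full library with $h=0$. Put $N=1/\max\{h,\zeta\}$. Then*
$$\frac{N^{1/6}\zeta^{-1/3}}{\sqrt{\log N}}\ \lesssim\ T\ \lesssim\ N^{1/6}\zeta^{-1/3}\sqrt{\log N}.$$

**Proof.** Define
$$\tau=(N\zeta)^{-1/3}\ge1,\qquad\sigma_*=\zeta\tau,\qquad K=\sigma_*^{-1/2},\qquad\ell=\log N.$$
Then $\sigma_*\tau^2=1/N\ge h$ and $K=\tau\sqrt N=N^{1/6}\zeta^{-1/3}$.

Identify the plane with $\mathbb C$ so that $e=1$. We have $r_0=\frac12$ and $\sigma_0=0$. Lemma 1 gives $\|z_t\|\ge\varepsilon/2$ and $D_t\asymp\zeta$ for $t<T$. For $1\le t\le T$, let $\sigma_t^-=\sigma_{t-1}+D_{t-1}$ and $\alpha_t=\arg(Az_{t-1})$ be the slack and phase before the command is updated. Put $\alpha_0=\pi$.

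By (6) and the maximality of $r_t$,
$$\sigma_t=\sigma_t^--2\Delta_tg_t\ge0,\qquad\text{and}\qquad\sigma_t\le2hg_t\ \text{ if }t<T.\tag{14}$$
The identity
$$g_t=\frac{\sigma_t^-}{d_{t-1}+\|Az_{t-1}\|}+\|Az_{t-1}\|(1-\cos\alpha_t)$$
shows that $g_t>0$ and
$$|\alpha_t|_\circ^2\lesssim g_t\le\sigma_t^-/\varepsilon+|\alpha_t|_\circ^2.\tag{15}$$
For $t<T$, the phase satisfies
$$|\alpha_{t+1}-\alpha_t-\theta|_\circ\lesssim\zeta+\Delta_t\sqrt{g_t},\tag{16}$$
where the last term is absent at $t=0$.

To verify (16), put $w=x_t-e$, so that $|w|^2\le2g_t$ by (5). The update replaces $w+d_{t-1}$ by $z_t=w+d_t$. If $|w|\le\varepsilon/2$, then $|\partial_d\arg(w+d)|\le4|w|/\varepsilon^2$ for $d\ge\varepsilon$. Otherwise, $|z_t|\ge\varepsilon/2$ shows that the angle changes by $O(\Delta_t)=O(\Delta_t|w|)$. Applying $A$ then adds $\theta+O(\zeta)$.

*Step 1: the slack is $O(\sigma_*)$ before time $T$.* For $h=0$, it is zero. Let $h>0$, and suppose $t<T$ is the first time with $\sigma_t\ge G\sigma_*$, where $G$ is large. The implied constants in this step do not depend on $G$.

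The slack grows by at most $O(\zeta)$ per step. Hence $t>\lceil\tau\rceil$, and $\sigma_j\ge G\sigma_*/2$ on the window $t-\lceil\tau\rceil<j\le t$. There, (14) gives $g_j\ge\tau^{-2}$. The slack has increased across the window, so (6) gives $\sum_j\Delta_jg_j\lesssim\sigma_*$. The errors (16) in the window therefore sum to $O(\tau\sigma_*)=O(1/\tau)$.

By Lemma 3(ii), some $j$ in the window has $|\alpha_j|_\circ\lesssim1/\tau$. Now (14), (15) and $h\le\varepsilon/4$ give
$$\sigma_j\le\tfrac12\sigma_j^-+O(h\tau^{-2})\le\tfrac12\sigma_j+O(\sigma_*).$$
This is a contradiction for a suitable $G\lesssim1$. Consequently, for $1\le t\le T$,
$$\sigma_t^-\lesssim\sigma_*,\qquad\Delta_tg_t\lesssim\sigma_*,\qquad\Delta_t>0\ \Rightarrow\ g_t\lesssim\tau^{-2}.\tag{17}$$
The implication follows from $\Delta_t\ge1/N$ if $h\ge\zeta$, and from $\tau=1$ otherwise.

*Step 2: the phase follows a rotation.* Put $a=\nu/4$ and $n=\lfloor cK/\sqrt\ell\rfloor$, where $c\asymp1$ is sufficiently small. For small $\zeta$, we have $1\le n\le\zeta^{-1/2}$. Let $t_0\le t\le\min\{t_0+n,T\}$ and $\bar\alpha_j=\alpha_{t_0}+(j-t_0)\theta$. We claim that
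$$|\bar\alpha_j|_\circ\ge\frac an\ \text{ for }t_0\le j<t\quad\Longrightarrow\quad|\alpha_j-\bar\alpha_j|_\circ\le\frac a{2n}\ \text{ for }t_0\le j\le t.\tag{18}$$

The points $\bar\alpha_j$ with $t_0\le j<t$ are $\nu/n$-separated, so the $i$-th nearest to zero is at distance $\gtrsim i/n$. As long as the conclusion of (18) holds, $|\alpha_j|_\circ\ge\frac12|\bar\alpha_j|_\circ$. By (15) and (17), a switch at the $i$-th nearest point contributes $O(\sigma_*n/i)$ to (16). Such a switch is possible only if $i\lesssim n/\tau\le\sqrt N$. The accumulated error is therefore
$$O(n\zeta+\sigma_*n\ell)=O(c^2/n).$$
For small $c$, this is at most $a/(2n)$, and (18) follows by induction.

*Step 3: lower bound.* Take $t_0=0$. Lemma 3(i) gives $|\bar\alpha_j|_\circ\ge a/n$ for all $j\le n$. If $T\le n$, then (15), (17) and (18) give
$$r_d-\tfrac12=\sum_{j=1}^T\Delta_j\lesssim\sigma_*\sum_{i\ge1}\frac{n^2}{i^2}\lesssim c^2.$$
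This is false for small $c$. We fix such a $c$ and obtain $T>n\asymp K/\sqrt\ell$. We also note that $n\gtrsim\tau$.

*Step 4: upper bound.* Let $t_0\ge\tau$ and $t_0+n<T$. By Lemma 3(ii), there is a constant $a'$ with $a\le a'\lesssim1$ such that $|\bar\alpha_t|_\circ\le a'/n$ for some $t\in[t_0,t_0+n]$. Take the first such $t$. Then (18) gives $|\alpha_t|_\circ\lesssim1/n$, and hence $g_t\lesssim n^{-2}$.

Let $t-k$ be the last switch before $t$, where time $0$ counts as a switch. If $k<\tau$, then $t-k\ge1$, and (15)–(17) give
$$|k\theta|_\circ\lesssim1/\tau+k\zeta+1/n\lesssim1/\tau.$$
By Assumption 3, $k\gtrsim\tau$ in either case. Thus $\sigma_t^-\gtrsim k\zeta\gtrsim\sigma_*$, and (14) yields
$$\Delta_t\ge\frac{\sigma_t^-}{2g_t}-h\ge\frac{c'}\ell-h\qquad\text{for a constant }c'\gtrsim1.$$

If $h\le c'/(2\ell)$, there can be only $O(\ell)$ disjoint windows of this kind. Hence $T\lesssim\tau+n\ell\lesssim K\sqrt\ell$. Otherwise there are at most $1/h\lesssim\ell$ switches. Consecutive switches are $O(\tau)$ steps apart, because the slack grows at rate $\asymp\zeta$ between them and obeys (17). Hence $T\lesssim\tau\ell\le K\sqrt\ell$. ∎

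A fixed grid thus achieves the order $\zeta^{-1/3}$ of the classical governor. Refining the grid degrades this to $\zeta^{-1/2}$, up to the logarithmic factor.

### 3.4 Largest ellipsoids with several modes

We now let $\theta$ vary in a bounded cube $\mathcal Q\subset\mathbb R^m$. Assumption 3 is not used, and the implied constants depend only on $m,e,L,\varepsilon,\mathcal Q$. Define
$$T_1=\zeta^{-1/2},\qquad T_2=\frac{\zeta^{-1}}{\log(1/\zeta)},\qquad T_m=\zeta^{-1}\quad(m\ge3).$$
The following theorem shows that transfers much faster than $T_m$ are exceptional.

**Theorem 5.** *Let $A(\theta)$ satisfy Assumption 2 for all $\theta\in\mathcal Q$, with the same $e$, $L$ and small $\zeta$. Let $\theta\mapsto A-U$ be $L\zeta$-Lipschitz. Take $\mathcal O=\mathcal E_1$, the full library, $x_0=0$ and $r_d>\frac12$. Then, for every $t$,*
$$\operatorname{vol}\{\theta\in\mathcal Q:\ T\le t\}\lesssim t/T_m.$$

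**Proof.** Before time $T$ the slack is zero, so $z_t=d_tv_t$ with $\|v_t\|=1$, $v_0=-e$ and $d_0=\frac12$. Put
$$w_t=Av_t-e,\qquad\delta_t=1-\|Av_t\|^2\asymp\zeta,\qquad q_t=\delta_t/\|w_t\|^2\gtrsim\zeta.$$
Then $x_{t+1}-e=d_tw_t$ and $-2e^\top w_t=\|w_t\|^2+\delta_t$. Solving $\sigma_{t+1}=0$ in (5) gives
$$d_{t+1}=\frac{d_t}{1+q_t},\qquad v_{t+1}=Uv_t+F_t,\qquad F_t=(A-U)v_t+q_tw_t.\tag{19}$$
We continue this recursion for all $t$, so that $T$ is the first time with $d_t\le\varepsilon$. Fix a small $c<\min\{1,\log\frac1{2\varepsilon}\}$ and define
$$\mathcal Q_t=\Big\{\theta\in\mathcal Q:\ \sum_{j<t}q_j\le c\Big\}.$$
By (19), $T>t$ on $\mathcal Q_t$.

First, we compare two parameters $\theta,\tilde\theta\in\mathcal Q_t$ with $\varphi:=(t+1)\|\theta-\tilde\theta\|_\infty\le1$. Tildes mark the quantities belonging to $\tilde\theta$. Let $\chi_j=\|v_j-\tilde v_j\|+\varphi$. Then $\|w_j-\tilde w_j\|\lesssim\chi_j$. Also $|\delta_j-\tilde\delta_j|\lesssim\zeta\chi_j$, since $I-A^\top A$ has norm and Lipschitz constant $O(\zeta)$. Using the identity
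$$\left\|\frac w{\|w\|^2}-\frac{\tilde w}{\|\tilde w\|^2}\right\|=\frac{\|w-\tilde w\|}{\|w\|\,\|\tilde w\|},$$
we obtain
$$\|F_j\|\lesssim q_j,\qquad\|F_j-\tilde F_j\|\lesssim(q_j+\tilde q_j)\chi_j.\tag{20}$$

Put $b_j=U^{-j}v_j=-e+\sum_{i<j}U^{-i-1}F_i$ and $M=\max_{j\le t}\|b_j-\tilde b_j\|$. We have $\|U^j-\tilde U^j\|\le\varphi$ for $|j|\le t+1$, so $\chi_j\le M+2\varphi$ for $j\le t$. Summing (20) gives $\|b_t+e\|\lesssim c$ and $M\lesssim c(M+\varphi)$. Hence $M\lesssim c\varphi$ for small $c$.

Since $w_t=U^{t+1}b_t+(A-U)v_t-e$, it follows that
$$w_t-\tilde w_t=-(U^{t+1}-\tilde U^{t+1})e+O\big((c+\zeta)\varphi\big).$$
The first term has norm at least $\eta_*\varphi/2$. For small $c$ and $\zeta$, we conclude that $\|w_t-\tilde w_t\|\gtrsim\varphi$.

Next, cover $\mathcal Q$ by $O((t+1)^m)$ cubes of side $1/(t+1)$. In each cube, the parameters of $\mathcal Q_t$ with $\|w_t\|\le\rho$ form a set of diameter $O(\rho/(t+1))$. Their total volume is therefore $O(\rho^m)$. Thus
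$$\int_{\mathcal Q_t}\min\{q_t,1\}\,d\theta\lesssim\int_0^1\min\{1,(\zeta/u)^{m/2}\}\,du\lesssim\frac1{T_m}.$$
Outside $\mathcal Q_t$, we have $\sum_{j<t}\mathbf 1_{\mathcal Q_j}\min\{q_j,1\}\ge c$. Markov's inequality completes the proof. ∎

For $m\ge3$ and any $p>0$, Theorem 5 and Lemma 1 give $p/\zeta\lesssim T\lesssim1/\zeta$ outside a set of frequencies of volume $p$. In order of magnitude, this CG is no faster than waiting for the structure to settle between commands.

## 4 Examples

### 4.1 Illustrative example

Consider $m$ oscillators with damping ratio $\xi$, sampled with period $t_s$:
$$\ddot q_i+2\xi\omega_i\dot q_i+\omega_i^2q_i=\omega_i^2r,\qquad y=\sum_ia_iq_i,\qquad a_i>0,\quad\sum_ia_i=1.$$
In the coordinates $\sqrt{a_i}\,(q_i,-\dot q_i/\omega_i)$, this is (4) with $e_i=(\sqrt{a_i},0)$, $\theta_i=\omega_it_s$ and blocks
$$A_i=\exp\left(\theta_i\begin{bmatrix}0&-1\\1&-2\xi\end{bmatrix}\right).$$
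The least eigenvalue of $I-A_i^\top A_i$ is $2\xi(\theta_i-|\sin\theta_i|)+O(\xi^2)$. So Assumption 2 holds for small $\xi$, with $\zeta$ a fixed multiple of $\xi$ and $\eta_*=\min_i\sqrt{a_i}$. The Lipschitz condition of Theorem 5 holds on compact cubes in $(0,\infty)^m$.

For $m=1$, this is the oscillator of [1] with variable damping. Take a linear basis in the model-based program of [1], and set its relaxation parameters to zero. Its constraints become $P\succeq ee^\top$ and $A^\top PA\preceq P$, and its sets are $\{x:\|x-re\|_P\le1-r\}$. Every $P=\eta^{-2}I$ with $0<\eta\le1$ is feasible, and among these the cost prefers $\eta=1$.

For almost every sampling period, $\eta=1$ with the full library needs $\xi^{-1/2+o(1)}$ steps to move from rest to $r_d>\frac12$. The maximal PI sets need $\xi^{-1/3+o(1)}$ steps. Any fixed $\eta<1$ needs $O(1)$ steps.

### 4.2 Pendulum

The same reversal occurs for the nonlinear system
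$$\ddot y+\zeta\dot y+\sin y=r\sin\bar y,\qquad|y|\le\bar y<\pi/2,$$
sampled with period $t_s<\pi$. Let $0\le\zeta\le\sqrt{\cos\bar y}$. The equilibrium angle is $\arcsin(r\sin\bar y)$. Let $V$ be $\frac12\dot y^2-\cos y-ry\sin\bar y$ minus its equilibrium value. The sampled linearization has nonreal eigenvalues and $B\ne0$, so it is controllable. Assumption 1 holds, and Theorem 1 bounds $T$ uniformly in $\zeta$ for small level sets and fine libraries.

The largest admissible level sets are given by $|y|\le\bar y$ and
$$\sigma:=\cos y-\cos\bar y-\tfrac12\dot y^2-r(\bar y-y)\sin\bar y\ge0.$$
Use these sets with the full library, start at rest, and let $r_d>r_*:=\tan(\bar y/2)/\bar y$. Then $r_0=r_*$ and the initial slack is zero. Since $\dot\sigma=\zeta\dot y^2$ between samples,
$$\sum_{t=1}^T\Delta_t(\bar y-y_t)=O(\zeta T).$$

Suppose that $T$ stays bounded along a sequence $\zeta\to0$. A subsequence converges to an undamped trajectory with $\Delta_t(\bar y-y_t)=0$ for $t\ge1$ and $\sum_{t\ge1}\Delta_t=r_d-r_*>0$. Its first switch after time zero occurs at a sample with $y_t=\bar y$. Until then, the pendulum swings periodically between $0$ and $\bar y$. Hence $t_s$ is a rational multiple of that period. For every other $t_s<\pi$, the largest level sets give $T\to\infty$ as $\zeta\to0$.

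## 5 Conclusion

For lightly damped collocated structures, larger PI sets and finer libraries can make a CG slower by a power of the damping. Sufficiently small level sets remove this dependence without changing the online algorithm, at the price of accepting fewer initial states.

The rates are asymptotic as $\zeta\to0$ and do not cover a CG built on the maximal controlled invariant set. The logarithmic gaps in Theorem 4 and in the two-mode case of Section 3.4 remain open, as does the exact dependence on the grid for $m\ge2$.
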